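# Lagrange method in shape optimization: A short proof and a scalar form of the averaged adjoint theorem

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Averaged adjoint, Lagrangian, shape derivative, quasi-linear transmission problem.

**Abstract.** Sturm's averaged adjoint theorem expresses the derivative of a constrained cost as a partial derivative of its Lagrangian, provided the averaged adjoint states exist and satisfy a limit condition. We prove it in one paragraph under its original hypotheses. The proof condenses the original argument and rests on the same identity. It uses only one scalar consequence of the averaged adjoint equation, which leads to a version of the theorem without that equation. Under a continuity and a non-degeneracy assumption, the hypothesis of this version is also necessary. For a uniformly elliptic quasi-linear transmission problem we solve the scalar equation by a formula, and so obtain the shape derivative without averaged adjoint states.

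## 1. Introduction

Let $J$ assign a real number to subsets $\Omega$ of $\mathbf R^d$, and let $\Phi_t$ be the flow of a vector field $\theta$. The derivative of $J$ at $\Omega$ in the direction $\theta$ is

$$dJ(\Omega)[\theta]=\lim_{t\searrow0}\frac{g(t)-g(0)}{t},\qquad g(t):=J(\Phi_t(\Omega)). \tag{1.1}$$

When $J$ depends on the solution of a partial differential equation, one can usually write $g(t)=G(t,u^t,\psi)$. Here $G$ is a Lagrangian, $u^t$ is the state transported to a fixed domain, and the multiplier $\psi$ is arbitrary. One expects (1.1) to equal $\partial_tG(0,u^0,p^0)$, where $p^0$ is the adjoint state.

The chain rule justifies this formula if $G$ is smooth and $t\mapsto u^t$ is differentiable. The theorem of [Correa and Seeger, 1985] does not differentiate the state, but it requires saddle points. The main result of [Sturm, 2013], Theorem 3.1 there, requires neither; see also [Sturm, 2015]. It asks instead for solutions of an *averaged adjoint equation* and for control of them as $t\searrow0$.

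**Summary of the results.**

1. We give a one-paragraph proof of Sturm's theorem with unchanged hypotheses and conclusion (Theorem 3.1).
2. We replace the averaged adjoint equation by one scalar equation, so that no derivative with respect to the state occurs. The resulting condition is sufficient. It is also necessary if $G$ is affine in $\psi$ and $\partial_tG(t,u^0,\psi)$ is continuous at $t=0$ and non-constant in $\psi$ there (Theorem 3.2).
3. For Sturm's transmission problem, with uniformly elliptic $C^1$ coefficients and $H^1$ data, we solve the scalar equation explicitly and derive (Theorem 4.2)

   (a) the domain expression, for measurable $\Omega$ in any dimension,

   (b) the boundary expression, for a $C^2$ interface up to which the gradients of the state and the adjoint state are continuous from each side.

The gain in item 1 is limited. The known proofs are already short, and we have not found one with a different mechanism. The larger saving comes from items 2 and 3, which remove the need to construct averaged adjoint states and prove their convergence.

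Section 2 fixes the setting and describes the earlier proofs. Section 3 contains the short proof, the scalar form and a comparison. Section 4 treats the transmission problem.

## 2. Review of the averaged adjoint method

**2.1. Notation and hypotheses.** Let $E$ and $F$ be real vector spaces. They are Banach spaces in [Sturm, 2013], but the norms play no role. Let $\tau>0$ and let

$$G:[0,\tau]\times E\times F\to\mathbf R,\qquad (t,\varphi,\psi)\mapsto G(t,\varphi,\psi),$$

be affine in $\psi$. We write $\partial_tG$ for the derivative in the first argument and $\partial_\varphi G(\cdot)(\hat\varphi)$ for the directional derivative in the second.

An element $u^t\in E$ is a *state* at $t$ if the derivative of $G(t,u^t,\cdot)$ vanishes. For an affine function this means that it is constant, and we denote the constant by $g(t)$:

$$G(t,u^t,\psi)=g(t)\qquad\text{for all }\psi\in F. \tag{2.1}$$

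The set $\Upsilon(t)$ of *averaged adjoint states* consists of all $q\in F$ with

$$\int_0^1\partial_\varphi G\big(t,u^0+s(u^t-u^0),q\big)(\hat\varphi)\,ds=0\qquad\text{for all }\hat\varphi\in E. \tag{2.2}$$

Sturm's hypotheses are the following.

**(B1)** For all $t\in[0,\tau]$, all states $u^0,u^t$ and all $\psi\in F$, the function $s\mapsto G(t,u^0+s(u^t-u^0),\psi)$ is absolutely continuous on $[0,1]$. The integrand in (2.2) exists and is integrable for all $q\in F$ and $\hat\varphi\in E$. The derivative $\partial_tG$ exists everywhere.

**(B2)** For each $t\in[0,\tau]$ there is exactly one state $u^t$, and $\Upsilon(t)\ne\emptyset$. Moreover, $\Upsilon(0)=\{p^0\}$.

**(B3)** Every sequence in $(0,\tau]$ tending to zero has a subsequence $(t_n)$ for which there are $q_n\in\Upsilon(t_n)$ with

$$\lim_{\substack{n\to\infty\\ r\searrow0}}\partial_tG(r,u^0,q_n)=\partial_tG(0,u^0,p^0).$$

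The limit in (B3) is taken jointly in $n$ and $r$. In [Sturm, 2013] the index is misprinted as tending to $0$; compare [Gangl et al., 2015, Theorem 3].

**2.2. The original proof.** Sturm splits $g(t)-g(0)$ into an increment in the state and an increment in the parameter. The first vanishes by (2.2). The second is treated by the mean value theorem, as in the proof of the Correa–Seeger theorem. The lower and upper Dini derivatives of $g$ are then identified separately, each by two successive extractions of subsequences.

**2.3. Later versions.** The shortest argument known to us is that of [Laurain and Sturm, 2016, Theorem 2.1]. There (B3) is replaced by the assumption that, for the unique $p^t\in\Upsilon(t)$,

$$\frac{G(t,u^0,p^t)-G(0,u^0,p^t)}{t}\longrightarrow\partial_tG(0,u^0,p^0). \tag{2.3}$$

The proof shows that the left side is the difference quotient of $g$. The passage from (B3) to the convergence of this quotient is not part of that result.

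The version of [Delfour and Sturm, 2017], extended in [Sturm, 2020a, Theorem 2.6], likewise assumes that a difference quotient converges, and it allows an extra term in the derivative. The identity $G(t,u^0,q)=g(t)$ for $q\in\Upsilon(t)$, on which we rely, is due to Sturm and is displayed in [Sturm, 2020a, (2.10)].

A second line of work keeps the adjoint state fixed and estimates a remainder such as $G(t,u^t,p^0)-G(t,u^0,p^0)$. See [Ito et al., 2008], [Delfour, 2018] and [Gangl and Sturm, 2020, Theorem 3.4]. These results have hypotheses different from (B1)–(B3).

## 3. Reduction to a scalar equation

**3.1. The averaged adjoint theorem.** The idea is to compare $g$ with a differentiable function that has the same values at $0$ and at $t$.

**Theorem 3.1** (Sturm). *Let $G$ be affine in $\psi$ and satisfy (B1)–(B3). Then, for every $\psi\in F$,*

$$\lim_{t\searrow0}\frac{G(t,u^t,\psi)-G(0,u^0,\psi)}{t}=\partial_tG(0,u^0,p^0).$$

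*Proof.* Let $t\in(0,\tau]$ and $q\in\Upsilon(t)$. By absolute continuity, (2.2) with $\hat\varphi=u^t-u^0$ says that $G(t,u^0,q)=G(t,u^t,q)$. In view of (2.1), the differentiable function $r\mapsto G(r,u^0,q)$ therefore agrees with $g$ at both $r=0$ and $r=t$. The mean value theorem gives

$$\frac{g(t)-g(0)}{t}=\partial_tG(r,u^0,q)\qquad\text{for some }r\in(0,t). \tag{3.1}$$

By (B3), every sequence in $(0,\tau]$ tending to zero thus has a subsequence along which the left side tends to $\partial_tG(0,u^0,p^0)$. Hence it tends to this number as $t\searrow0$, which by (2.1) is the assertion. $\square$

**3.2. The scalar form.** Equation (2.2) imposes one condition for every $\hat\varphi\in E$, but the proof used only one of them. It needed only that $q$ belongs to

$$H(t):=\{q\in F:\ G(t,u^0,q)=g(t)\}. \tag{3.2}$$

If $G$ is affine in $\psi$ and the states are unique, this set is never empty. Indeed, $H(t)=F$ if $u^t=u^0$. Otherwise $u^0$ is not a state at $t$, so $G(t,u^0,\cdot)$ is non-constant and $H(t)$ is a hyperplane.

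For $L\in\mathbf R$ put

$$\omega_L(t):=\inf_{q\in H(t)}\ \sup_{0<r<t}\big|\partial_tG(r,u^0,q)-L\big|,\qquad \inf\emptyset:=\infty .$$

**Theorem 3.2.** *Let $E,F$ be non-empty sets and $G:[0,\tau]\times E\times F\to\mathbf R$. Suppose that elements $u^t\in E$ satisfy (2.1) and that $G(\cdot,u^0,\psi)$ is differentiable on $[0,\tau]$ for every $\psi\in F$.*

(a) *For all $L\in\mathbf R$ and $t\in(0,\tau]$,*

$$\Big|\frac{g(t)-g(0)}{t}-L\Big|\le\omega_L(t).$$

*In particular, if $\omega_L(t)\to0$ as $t\searrow0$, then $g$ has right derivative $L$ at $0$.*

(b) *Suppose in addition that $F$ is a vector space, that $G$ is affine in $\psi$, that $\partial_tG(\cdot,u^0,\psi)$ is continuous at $0$ for every $\psi$, and that $\partial_tG(0,u^0,\cdot)$ is not constant. If $g$ has right derivative $L$ at $0$, then $\omega_L(t)\to0$.*

*Proof.* (a) For every $q\in H(t)$ the function $G(\cdot,u^0,q)$ agrees with $g$ at $0$ and $t$, so (3.1) holds. Subtract $L$, bound the right side by the supremum over $r$, and take the infimum over $q$.

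(b) The function $\partial_tG(0,u^0,\cdot)$ is affine and non-constant. It therefore takes the values $L$ and $L+1$ at some points $p$ and $p+z$. The function

$$m(r):=G(r,u^0,p+z)-G(r,u^0,p)$$

satisfies $m(0)=0$ and $m'(0)=1$. Since $g(t)-G(t,u^0,p)=o(t)$, the number

$$\lambda_t:=\frac{g(t)-G(t,u^0,p)}{m(t)}$$

is defined for small $t>0$ and tends to zero. As $G$ is affine in $\psi$, we have $p+\lambda_tz\in H(t)$ and

$$\partial_tG(r,u^0,p+\lambda_tz)=\partial_tG(r,u^0,p)+\lambda_tm'(r).$$

As $t\searrow0$, the right side tends to $L$ uniformly in $r\in(0,t)$. $\square$

**Remark 3.3.** Part (a) contains Theorem 3.1, because $\Upsilon(t)\subset H(t)$ and (B3) forces $\omega_L(t)\to0$ for $L=\partial_tG(0,u^0,p^0)$. It is strictly more general. Take $E=F=\mathbf R^2$ and

$$G(t,\varphi,\psi)=\varphi_1+\varphi_2+\psi_1(\varphi_1-t)+\psi_2\varphi_2^3 .$$

Then $u^t=(t,0)$ and $g(t)=t$. For $\hat\varphi=(0,1)$, equation (2.2) reads $1=0$, so every $\Upsilon(t)$ is empty. Nevertheless $q=(-1,0)$ lies in $H(t)$ and gives $\omega_1(t)=0$. Another example without averaged adjoint states appears in [Sturm, 2020b, Section 3.4].

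**3.3. Comparison of the proofs.** Compared with [Sturm, 2013], the proof of Theorem 3.1 has no splitting of the increment and no Dini derivatives, and it extracts a subsequence once. Compared with the results in Section 2.3, it starts from (B3) and does not assume that any difference quotient converges.

It still uses the fundamental theorem of calculus in $s$ and the mean value theorem in $t$, once each. If the argument of Laurain and Sturm is supplemented by the step from (B3) to (2.3), it has the same ingredients, and our proof improves on it only in its arrangement.

Theorem 3.2(a) does dispense with one of these ingredients. Neither its statement nor its proof involves $\partial_\varphi G$, an integral, or the solvability of an adjoint equation. The next section shows how its hypothesis can be checked directly.

## 4. Application to a quasi-linear transmission problem

**4.1. Setting.** Let $D\subset\mathbf R^d$ be open and bounded, and let $\Omega\subset D$ be measurable. We give $V:=H_0^1(D)$ the norm $\|\varphi\|:=\|\nabla\varphi\|_{L_2(D)}$.

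**Assumption 4.1.** *We have $f,u_d\in H^1(D)$ and $\beta_\pm\in C^1([0,\infty))$. There are $k,K>0$ such that*

$$k|\zeta|^2\le\beta_\pm(|z|^2)|\zeta|^2+2\beta_\pm'(|z|^2)(z\cdot\zeta)^2\le K|\zeta|^2\qquad\text{for all }z,\zeta\in\mathbf R^d .$$

This is implied by [Sturm, 2013, Assumption 4.1]. Put $a(x,z):=\beta_+(|z|^2)z$ for $x\in\Omega$ and $a(x,z):=\beta_-(|z|^2)z$ for $x\in D\setminus\Omega$. The matrix $\partial_za$ is symmetric, and its eigenvalues lie in $[k,K]$. The state $u\in V$ and the cost are given by

$$\int_Da(x,\nabla u)\cdot\nabla\psi\,dx=\int_Df\psi\,dx\quad\text{for all }\psi\in V,\qquad J(\Omega):=\int_D|u-u_d|^2\,dx. \tag{4.1}$$

The state exists and is unique by Zarantonello's theorem: a strongly monotone Lipschitz map from a real Hilbert space to its dual is bijective [Zeidler, 1990, Theorem 25.B].

We write $\beta$ and $\beta'$ for $\beta_\pm(|\nabla u|^2)$ and $\beta'_\pm(|\nabla u|^2)$, with the sign $+$ on $\Omega$ and $-$ elsewhere. Set

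$$M:=\partial_za(x,\nabla u)=\beta I+2\beta'\,\nabla u\otimes\nabla u .$$

By the Lax–Milgram theorem there is a unique adjoint state $p\in V$ with

$$\int_DM\nabla p\cdot\nabla\psi\,dx=-2\int_D(u-u_d)\psi\,dx\qquad\text{for all }\psi\in V. \tag{4.2}$$

**4.2. The shape derivative.** The two formulas below are those of [Sturm, 2013, Theorem 4.8].

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\theta\in C_c^1(D;\mathbf R^d)$.*

(a) *The derivative (1.1) exists and equals*

$$\begin{aligned}dJ(\Omega)[\theta]={}&\int_D\big(|u-u_d|^2-fp\big)\operatorname{div}\theta-\big(2(u-u_d)\nabla u_d+p\nabla f\big)\cdot\theta\,dx\\&+\int_D\beta\,\big((\operatorname{div}\theta)I-\partial\theta-\partial\theta^T\big)\nabla u\cdot\nabla p\,dx\\&-\int_D2\beta'\,(\partial\theta^T\nabla u\cdot\nabla u)(\nabla u\cdot\nabla p)\,dx .\end{aligned}\tag{4.3}$$

*It is linear in $\theta$ and continuous for the $C^1$ norm.*

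(b) *Suppose also that $\Omega\subset\subset D$ is open with $C^2$ boundary $\Gamma$ and outer normal $n$. Suppose that, near $\Gamma$, the gradients $\nabla u$ and $\nabla p$ are continuous up to $\Gamma$ from each side. Then*

$$dJ(\Omega)[\theta]=\int_\Gamma\Big[\beta\,(\nabla_\Gamma u\cdot\nabla_\Gamma p-\partial_nu\,\partial_np)-2\beta'\,(\nabla u\cdot\nabla p)(\partial_nu)^2\Big]_\Gamma\,\theta\cdot n\,ds, \tag{4.4}$$

*where $\nabla_\Gamma$ is the tangential gradient and $[\,\cdot\,]_\Gamma$ is the inner limit minus the outer limit.*

We first set up the Lagrangian. Let $\xi(t):=\det\partial\Phi_t$, $B(t):=\partial\Phi_t^{-T}$, $f^t:=f\circ\Phi_t$ and $u_d^t:=u_d\circ\Phi_t$. We use the following standard properties of the flow; see [Delfour and Zolésio, 2011].

- Composition with $\Phi_t$ is an isomorphism of $V$.
- The maps $\xi$ and $B$ are $C^1$ in $t$ for the uniform norm, with $\xi'(0)=\operatorname{div}\theta$ and $B'(0)=-\partial\theta^T$.
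- For $v\in H^1(D)$, the map $t\mapsto v\circ\Phi_t$ is $C^1$ into $L_2(D)$, with derivative $(\nabla v\cdot\theta)\circ\Phi_t$.

Define $a_t(x,z):=\xi(t)B(t)^Ta(x,B(t)z)$. For each $x$ this function is $C^1$ in $(t,z)$. If $\tau$ is small and $t\in[0,\tau]$, the symmetric matrix $\partial_za_t=\xi B^T\partial_za(x,Bz)B$ has its eigenvalues in $[k/2,2K]$. Since $|a(x,z)|\le K|z|$ and $|\partial_za|\le K$, we also have $|\partial_ta_t(x,z)|\le C|z|$. For $\varphi,\psi\in V$ set

$$\langle e(t,\varphi),\psi\rangle:=\int_Da_t(x,\nabla\varphi)\cdot\nabla\psi-\xi(t)f^t\psi\,dx,$$

$$G(t,\varphi,\psi):=\int_D\xi(t)|\varphi-u_d^t|^2\,dx+\langle e(t,\varphi),\psi\rangle .$$

Let $u^t$ be the state for $\Phi_t(\Omega)$ composed with $\Phi_t$, so that $u^0=u$. A change of variables in (4.1) gives $e(t,u^t)=0$ and shows that (2.1) holds with $g(t)=J(\Phi_t(\Omega))$.

By the bound on $\partial_ta_t$ and dominated convergence, $t\mapsto e(t,u)$ is $C^1$ into $V^*$. The cost term of $G(t,u,\psi)$ is $C^1$ in $t$ as well. Hence

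$$(r,\psi)\mapsto\partial_tG(r,u,\psi)\quad\text{is continuous on }[0,\tau]\times V. \tag{4.5}$$

It remains to find a point of $H(t)$ close to $p$. We reach one by moving from $p$ along $u^t-u$. An analogous correction along the increment is used to construct discrete gradients in [Gonzalez, 1996].

**Lemma 4.3.** *There are $q^t\in H(t)$ such that $q^t\to p$ in $V$ as $t\searrow0$.*

*Proof.* Put $w:=u^t-u$. Since $e(t,u^t)=0$, the lower bound on $\partial_za_t$ gives

$$\mu:=-\langle e(t,u),w\rangle=\langle e(t,u^t)-e(t,u),w\rangle\ge\tfrac k2\|w\|^2 . \tag{4.6}$$

In particular, $\|w\|\le\frac2k\|e(t,u)\|_{V^*}\to0$. If $w=0$, take $q^t:=p$. Otherwise take

$$q^t:=p-\frac{\rho}{\mu}\,w,\qquad\rho:=G(t,u^t,p)-G(t,u,p).$$

Then $G(t,u,q^t)=G(t,u,p)+\rho=g(t)$, so $q^t\in H(t)$. By (4.6) we have $\|q^t-p\|\le\frac2k|\rho|/\|w\|$.

To estimate $\rho$, let $M_t:=\int_0^1\partial_za_t(x,\nabla u+s\nabla w)\,ds$. Subtracting (4.2) with $\psi=w$, we obtain

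$$\rho=\int_D(M_t-M)\nabla p\cdot\nabla w+h_tw\,dx,\qquad h_t:=\xi(t)(u^t+u-2u_d^t)-2(u-u_d).$$

The Cauchy–Schwarz and Poincaré inequalities now give

$$\|q^t-p\|\le C\big(\|(M_t-M)\nabla p\|_{L_2(D)}+\|h_t\|_{L_2(D)}\big).$$

The last term tends to zero, because $u^t\to u$ and $u_d^t\to u_d$ in $L_2(D)$ and $\xi(t)\to1$ uniformly. For the first term, note that every sequence $t_n\searrow0$ has a subsequence along which $\nabla w\to0$ almost everywhere. Along it $M_t\to M$ almost everywhere, while $|M_t-M|\le3K$. By dominated convergence the first term tends to zero along this subsequence, and therefore as $t\searrow0$. $\square$

*Proof of Theorem 4.2(a).* Let $L:=\partial_tG(0,u,p)$. Lemma 4.3 and (4.5) give $\omega_L(t)\to0$, so $dJ(\Omega)[\theta]=L$ by Theorem 3.2(a). Writing out $L$ with the help of

$$\partial_ta_t(x,\nabla u)\big|_{t=0}=\beta\big((\operatorname{div}\theta)I-\partial\theta\big)\nabla u-M\,\partial\theta^T\nabla u$$

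yields (4.3). Since $\beta$ and $M$ are bounded, the coefficients of $\theta$ and $\partial\theta$ in (4.3) belong to $L_1(D)$. This proves the continuity in $\theta$. $\square$

For the boundary expression we use a tensor representation, as in [Laurain and Sturm, 2016, Section 3]. We concentrate the vector field near $\Gamma$, so that the tensor need not be differentiated.

*Proof of Theorem 4.2(b).* The function $|u-u_d|^2-fp$ lies in $W^{1,1}(D)$. Integrating the corresponding term of (4.3) by parts gives

$$dJ(\Omega)[\theta]=\int_DS:\partial\theta+S_0\cdot\theta\,dx,$$

with the integrable coefficients

$$S:=\beta(\nabla u\cdot\nabla p)I-\beta\,\nabla p\otimes\nabla u-\nabla u\otimes M\nabla p,\qquad S_0:=f\nabla p-2(u-u_d)\nabla u .$$

Let $b$ be the signed distance to $\Gamma$, negative in $\Omega$. It is $C^2$ near $\Gamma$, and $\nabla b=n$ on $\Gamma$. Choose $\eta\in C_c^\infty(-1,1)$ with $\eta(0)=1$, and for small $\varepsilon>0$ put

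$$\theta_\varepsilon:=\eta(b/\varepsilon)(\theta\cdot\nabla b)\nabla b\in C_c^1(D;\mathbf R^d).$$

The field $\theta-\theta_\varepsilon$ is tangent to $\Gamma$, so its flow maps $\Omega$ onto itself. By linearity, $dJ(\Omega)[\theta]=dJ(\Omega)[\theta_\varepsilon]$.

The fields $\theta_\varepsilon$ are uniformly bounded and supported in $\{|b|<\varepsilon\}$, where

$$\partial\theta_\varepsilon=\varepsilon^{-1}\eta'(b/\varepsilon)(\theta\cdot\nabla b)\,\nabla b\otimes\nabla b+O(1).$$

The measure of this set tends to zero, so the coarea formula gives

$$dJ(\Omega)[\theta]=\int_{-1}^1\eta'(\sigma)\int_{\{b=\varepsilon\sigma\}}(S\nabla b\cdot\nabla b)(\theta\cdot\nabla b)\,ds\,d\sigma+o(1).$$

Now $S$ is continuous up to $\Gamma$ from each side, and $\int_{-1}^0\eta'=1=-\int_0^1\eta'$. As $\varepsilon\searrow0$, the right side therefore tends to $\int_\Gamma[Sn\cdot n]_\Gamma\,\theta\cdot n\,ds$. Finally,

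$$Sn\cdot n=\beta\,\nabla u\cdot\nabla p-2\beta\,\partial_nu\,\partial_np-2\beta'(\nabla u\cdot\nabla p)(\partial_nu)^2,$$

which is the expression in brackets in (4.4). $\square$

**Remark 4.4.** The hypothesis in (b) holds in the setting of [Sturm, 2013]. There $d=2$, $D$ is smooth, $\beta_\pm\in C^2$ and $u_d\in H^2(D)$, and Assumption 4.11 of that paper makes $u$ piecewise $C^{2,\alpha}$. Equation (4.2) then has piecewise Hölder coefficients and a bounded right-hand side. By [Li and Nirenberg, 2003, Theorem 1.1], a weak solution of such a uniformly elliptic equation, with finitely many $C^{1,\alpha}$ subdomains, has a Hölder continuous gradient on the closure of each subdomain away from $\partial D$. This result is used nowhere else in the paper.

**Remark 4.5.** In [Sturm, 2013] the domain expression is obtained by solving the averaged adjoint equation, bounding its solutions and identifying their weak limit. The continuity of the state is derived there from the monotonicity of $\beta_\pm$ and an assumed $W^{1,2+\gamma}$ bound. Lemma 4.3 replaces all these steps and needs neither assumption.

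The quantity $\rho$ is the remainder from the fixed-adjoint approach of [Ito et al., 2008] and [Delfour, 2018]. Since (4.6) gives $\|w\|=O(t)$, our estimate shows that $\rho=o(t)$. One could therefore also conclude by that approach, and we claim no advantage over it in this example.

## Conclusion

The averaged adjoint theorem follows, under its original hypotheses, from one observation: the function $G(\cdot,u^0,q)$ takes the same values as the reduced cost at $0$ and at $t$. This is a single affine condition on $q$, and the averaged adjoint equation is only one way to satisfy it. For the uniformly elliptic transmission problem it can be satisfied by adding a multiple of $u^t-u^0$ to the ordinary adjoint state.

## References

Where an arXiv number is given, statement numbers refer to the arXiv version.

[Correa and Seeger, 1985] Correa, R. and Seeger, A. (1985). Directional derivative of a minimax function. *Nonlinear Anal.*, 9(1):13–22.

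[Delfour, 2018] Delfour, M. C. (2018). Control, shape, and topological derivatives via minimax differentiability of Lagrangians. In *Numerical Methods for Optimal Control Problems*, Springer INdAM Series 29. Springer, Cham.

[Delfour and Sturm, 2017] Delfour, M. C. and Sturm, K. (2017). Parametric semidifferentiability of minimax of Lagrangians: averaged adjoint approach. *J. Convex Anal.*, 24(4):1117–1142.

[Delfour and Zolésio, 2011] Delfour, M. C. and Zolésio, J.-P. (2011). *Shapes and Geometries*, second edition. SIAM, Philadelphia.

[Gangl et al., 2015] Gangl, P., Langer, U., Laurain, A., Meftahi, H., and Sturm, K. (2015). Shape optimization of an electric motor subject to nonlinear magnetostatics. *SIAM J. Sci. Comput.*, 37(6). arXiv:1501.04752.

[Gangl and Sturm, 2020] Gangl, P. and Sturm, K. (2020). A simplified derivation technique of topological derivatives for quasi-linear transmission problems. *ESAIM Control Optim. Calc. Var.*, 26. arXiv:1907.13420.

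[Gonzalez, 1996] Gonzalez, O. (1996). Time integration and discrete Hamiltonian systems. *J. Nonlinear Sci.*, 6:449–467.

[Ito et al., 2008] Ito, K., Kunisch, K., and Peichl, G. H. (2008). Variational approach to shape derivatives. *ESAIM Control Optim. Calc. Var.*, 14(3):517–539.

[Laurain and Sturm, 2016] Laurain, A. and Sturm, K. (2016). Distributed shape derivative via averaged adjoint method and applications. *ESAIM Math. Model. Numer. Anal.*, 50(4). arXiv:1509.01816.

[Li and Nirenberg, 2003] Li, Y. and Nirenberg, L. (2003). Estimates for elliptic systems from composite material. *Comm. Pure Appl. Math.*, 56(7):892–925.

[Sturm, 2013] Sturm, K. (2013). Lagrange method in shape optimization for non-linear partial differential equations: A material derivative free approach. *WIAS Preprint No. 1817*.

[Sturm, 2015] Sturm, K. (2015). Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption. *SIAM J. Control Optim.*, 53(4):2017–2039.

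[Sturm, 2020a] Sturm, K. (2020). Topological sensitivities via a Lagrangian approach for semilinear problems. *Nonlinearity*, 33(9). arXiv:1803.00304.

[Sturm, 2020b] Sturm, K. (2020). First-order differentiability properties of a class of equality constrained optimal value functions with applications. *J. Nonsmooth Anal. Optim.*, 1:6034. arXiv:2001.04340.

[Zeidler, 1990] Zeidler, E. (1990). *Nonlinear Functional Analysis and its Applications II/B*. Springer, New York.
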